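# Exact Limits of Collusion-Resistant Parameter Identification for Multi-Participant ARX Systems with Private Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when $n$ sensors can identify a common ARX model, and broadcast the estimate, without revealing any sensor's input to a semi-honest coalition of all other participants. The systems are stable and the noise is bounded with known variance. The inputs are open-loop and quasi-stationary, and range over a public class that is connected under changes of one sensor's input. Negligible distinguishing advantage and mean square convergence are shown to be compatible if and only if the subspaces that the individual sensors excite under all their admissible inputs span the parameter space. If this condition fails, one colluding sensor can attack every convergent algorithm, whatever cryptosystem it uses and even if the pooled data are always persistently exciting. If it holds, an algorithm without encryption is secure against unbounded adversaries and has mean square error $O(1/K)$ from $K$ samples per sensor. The local minimax constant in this rate is determined exactly, both over a public channel and with an ideal trusted aggregator. The two constants are values of semidefinite programs. Their ratio is at most $n$, and this bound is sharp.

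## 1. Introduction

When several plants obey the same autoregressive model with exogenous input (ARX model), their sensors can pool measurements to identify the common parameter. Pooling lowers the estimation error. It also permits identification under cooperative excitation, where the inputs are jointly persistently exciting although no single input need be. However, inputs encode operating schedules and test signals, which participants may wish to keep from one another.

Homomorphic encryption is a common remedy. Tan et al. (2023) use a threshold Paillier cryptosystem, and Adamek et al. (2024) use the Cheon–Kim–Kim–Song (CKKS) cryptosystem. The starting point of this paper is Chen et al. (2025), who combine CKKS with proxy re-encryption against eavesdropping, collusion and quantum attacks under cooperative excitation. They analyze indistinguishability under chosen-plaintext attack (IND-CPA) and a mean square rate $K^{-p_1}$ with $1/2<p_1<1$. They conclude that their algorithm cannot be secure and convergent at once, because convergence forces the scaling factor to grow. It remains open whether such a conflict is intrinsic to the identification problem.

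One difficulty is that IND-CPA security concerns ciphertexts, whereas the estimate is decrypted and broadcast. Decrypted CKKS values can expose the key (Li and Micciancio, 2021). More generally, an approximate answer can reveal information that the exact answer does not (Feigenbaum et al., 2006). In identification, a colluding sensor can compare the broadcast estimate with its own measurements, and encrypting the computation does not prevent this.

A second difficulty is to quantify the accuracy that security costs. Differentially private ARX identification (Tan et al., 2025) protects adjacent signals at a positive privacy budget. Ke et al. (2025) obtain an exact Cramér–Rao bound under a Fisher information constraint on the measurements, with a known measurement matrix. These results do not address negligible advantage between two entirely different input sequences.

This paper resolves both questions for stable systems, bounded noise of known variance, and connected classes of open-loop quasi-stationary inputs (Assumptions 1–4). Let $V_i$ be the subspace that Sensor $i$ excites under every one of its admissible inputs. The contributions are the following.

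- **A necessary and sufficient condition is given.** A secure and mean square convergent algorithm exists if and only if $V_1+\dots+V_n$ is the whole parameter space. Cooperative excitation is not sufficient. Unlike the trade-off in Chen et al. (2025), the criterion covers all algorithms and all cryptosystems.

- **A universal attack is given when the condition fails.** For noise with finite Fisher information, a sufficiently small mean square error $m$ gives one colluding sensor an advantage of at least $c/(Km)$. The attack uses the score correlation of tracing attacks (Dwork et al., 2015; Cai et al., 2023). Those attacks use a candidate record of the victim, whereas here the attacker uses its own record.

- **The optimal accuracy is determined when the condition holds.** Two collusion-resistant Cramér–Rao bounds are proved and attained. One applies to unconditional security over a public channel. The other applies to all secure algorithms, and is attained with a trusted aggregator. Thus cryptography changes neither feasibility nor the rate $1/K$, and improves the constant by a factor of at most $n$.

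Section 2 formulates the problem. Section 3 presents the algorithm and the security and convergence results. Section 4 works out an example, and Section 5 concludes. Proofs are in the appendices.

*Notations.* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_1$ is the $L^1$ norm of a function. For symmetric matrices, $\le$ is the semidefinite order. $R^+$ is the pseudoinverse of $R$, and $\operatorname{row}(A)$ is the row space of $A$. The standard Gaussian density on $\mathbb R^d$ is $\phi$, and TV stands for total variation. A sequence is negligible if it is $O(K^{-a})$ for every $a>0$. The positive constants $c,C$ may change from line to line and do not depend on $K$. Computations with real numbers are treated as exact.

## 2. Preliminaries and problem formulation

### 2.1 Multi-participant ARX system

Consider $n\ge2$ sensors observing

$$
y_{i,k+1}=\varphi_{i,k}^\top\theta+w_{i,k+1},\qquad i=1,\dots,n,\quad k=0,\dots,K-1. \tag{1}
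$$

Here $d=p+q$, $\theta=(a_1,\dots,a_p,b_1,\dots,b_q)^\top$, and
$\varphi_{i,k}=(y_{i,k},\dots,y_{i,k-p+1},u_{i,k},\dots,u_{i,k-q+1})^\top$.
The initial conditions are $y_{i,k}=0$ for $k\le0$ and $u_{i,k}=0$ for $k<0$.

The input $u_i=(u_{i,k})_{k\ge0}$ is a deterministic sequence known to Sensor $i$. The *profile* $u=(u_1,\dots,u_n)$ belongs to a public, possibly infinite, class $\mathcal U$. Two profiles are *neighbors at $i$* if they differ at most in $u_i$.

**Assumption 1.** The parameter lies in a known compact convex set $\Theta$ with nonempty interior. For each $\theta\in\Theta$, the polynomial $1-a_1z-\dots-a_pz^p$ has no zero in $|z|\le1$.

**Assumption 2.** The noise sequences of different sensors are independent. With $\mathcal F_{i,k}=\sigma(w_{i,1},\dots,w_{i,k})$ and known $0<\sigma<L$,

$$
|w_{i,k+1}|\le L,\qquad \mathbb E(w_{i,k+1}\mid\mathcal F_{i,k})=0,\qquad \mathbb E(w_{i,k+1}^2\mid\mathcal F_{i,k})=\sigma^2 .
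$$

The noise laws are otherwise unknown.

**Assumption 3.** There is an integer $\kappa$ such that every input $v$ occurring in $\mathcal U$ is bounded by $L$ and has an autocorrelation $\gamma_v$ with

$$
\Big|\sum_{l=k}^{k+t-1}v_lv_{l+\tau}-t\gamma_v(\tau)\Big|\le\kappa(1+\tau)\sqrt{t\ln(k+t+1)},\qquad k,\tau\ge0,\ t\ge1 .
$$

The nonzero eigenvalues of $U(v)=[\gamma_v(|r-s|)]_{r,s=1}^q$ are at least $1/\kappa$, and $(v_k,\dots,v_{k-q+1})^\top\in\operatorname{range}U(v)$ for $k\ge\kappa$.

**Assumption 4.** Any two profiles in $\mathcal U$ are joined by a finite chain of neighbors in $\mathcal U$.

**Remark 1.** Assumption 3 is quasi-stationarity (Ljung, 1999) with a rate, where each direction is excited either persistently or only initially. Every finite sum of sinusoids satisfies it for some $\kappa$ and $L$. By the bounded differences inequality and a union bound, so does almost every realization of a bounded, nondegenerate i.i.d. input. Assumption 4 holds for every product class $\mathcal U_1\times\dots\times\mathcal U_n$.

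Define the subspace excited by an input, and the *guaranteed subspace* of Sensor $i$, by

$$
V(v)=\mathbb R^p\oplus\operatorname{range}U(v),\qquad V_i=\bigcap_{u\in\mathcal U}V(u_i).
$$

**Lemma 1.** Under Assumptions 1–3, there are constants $G,\varpi,C>0$ and positive semidefinite matrices $R(\theta,v)$ with the following properties, uniformly over parameters, profiles and noise laws.

(i) $\|\varphi_{i,k}\|\le G$ for all $k$, and $\varphi_{i,k}\in V(u_i)$ for $k\ge\kappa$.

(ii) $R(\theta,v)$ has range $V(v)$ and nonzero eigenvalues in $[\varpi,G^2]$. Moreover, $R(\theta',v)\le(1+C\|\theta'-\theta\|)R(\theta,v)$.

(iii) $\big\|\mathbb E\big(\sum_{l=k}^{k+t-1}\varphi_{i,l}\varphi_{i,l}^\top\mid\mathcal F_{i,k}\big)-tR(\theta,u_i)\big\|\le C\sqrt{t\ln(k+t+1)}$.

**Proof.** See Appendix A. ∎

In this notation, cooperative excitation in the mean says that $\sum_iV(u_i)=\mathbb R^d$ for each profile. The condition that governs security is stronger:

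$$
V_1+\dots+V_n=\mathbb R^d. \tag{2}
$$

### 2.2 Adversary model

An *algorithm* is a family, indexed by $K$, of randomized protocols among the sensors and a fusion center, ending with the broadcast of an estimate $\hat\theta_K$. It may use any cryptosystem. It may also use a *trusted aggregator*, which receives private messages and reveals only its prescribed output. This is the usual idealization of secure computation (Goldreich et al., 1987).

A *public-channel algorithm* consists of finitely many broadcasts, each drawn from a law that depends only on the sender's data and the earlier broadcasts.

All participants follow the protocol. The adversary eavesdrops and colludes with the fusion center and all sensors except one, say Sensor $i$. The algorithm does not know $i$. The adversary's *view* consists of the coalition's data and random coins, all messages other than Sensor $i$'s private exchanges with the aggregator, and $\hat\theta_K$.

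**Definition 1.** Consider two executions with the same $\theta$, with profiles that are neighbors at $i$, and with the same noise laws for all sensors other than $i$. A test knows $\theta$ and both profiles, and receives the view. Its advantage is the absolute difference of its acceptance probabilities in the two executions.

An algorithm is *secure* if, for each $a>0$, the supremum of the advantage over all such pairs and all tests running in time $K^a$ is negligible. It is *unconditionally secure* if the supremum over all pairs and all tests, denoted by $\mathrm{adv}_K$, is negligible.

**Remark 2.** Here $K$ serves as the security parameter, and any polynomially related parameter gives the same notion. Unconditional security covers quantum attacks. Definition 1 hides the entire input, the noise-free response, and the noise law. It does not stop an adversary who already holds a candidate output record from testing whether that realization was used. No convergent algorithm can prevent this for all sensors; see Step 5 of Appendix D.

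Let $\mathcal R_K(\Theta')$ be the supremum of $\mathbb E\|\hat\theta_K-\theta\|^2$ over $\theta\in\Theta'$, $u\in\mathcal U$ and the noise laws in Assumption 2. An algorithm is *mean square convergent* if $\mathcal R_K(\Theta)\to0$. With $\Theta_\delta$ the ball of radius $\delta$ around an interior point $\theta_0$, put

$$
\mathcal L^-(\theta_0)=\lim_{\delta\downarrow0}\liminf_{K\to\infty}K\mathcal R_K(\Theta_\delta),\qquad
\mathcal L^+(\theta_0)=\lim_{\delta\downarrow0}\limsup_{K\to\infty}K\mathcal R_K(\Theta_\delta).
$$

The problem is to decide when a secure and convergent algorithm exists, and to find the least possible value of these local risks.

## 3. Main results

### 3.1 Algorithm design

Suppose that (2) holds. The design assigns a share $A_i\theta$ of the parameter to Sensor $i$, where the $d\times d$ matrices $A_i$ satisfy

$$
A_1+\dots+A_n=I,\qquad \operatorname{row}(A_i)\subseteq V_i. \tag{3}
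$$

The shares are chosen by one of two programs:

$$
\mathcal B_{\rm agg}(\theta)=\min\Big\{\operatorname{tr}P:\ (3),\ \ P\ge\sum_iA_iR(\theta,u_i)^+A_i^\top\ \ \forall u\in\mathcal U\Big\}, \tag{4}
$$

$$
\mathcal B_{\rm pub}(\theta)=\min\Big\{\sum_i\operatorname{tr}P_i:\ (3),\ \ P_i\ge A_iR(\theta,u_i)^+A_i^\top\ \ \forall i,\ \forall u\in\mathcal U\Big\}. \tag{5}
$$

By Schur complements, both are semidefinite programs, with infinitely many constraints if $\mathcal U$ is infinite.

Let $\Pi_i$ be the orthogonal projector onto $V_i$. Then

$$
A_i^0=\Big(\sum_l\Pi_l\Big)^{-1}\Pi_i,\qquad P_i^0=\varpi^{-1}A_i^0A_i^{0\top},\qquad P^0=\sum_iP_i^0
$$

are feasible for every $\theta$. Under (3), $A_iR(\theta,u_i)^+A_i^\top\ge G^{-2}A_iA_i^\top$. Hence minimizers exist and are bounded uniformly in $\theta$. By Lemma 1(ii), both optimal values are continuous in $\theta$.

Each sensor releases its share through the following routine $\mathsf{Rel}_j(A,P)$, where $j$ is a positive integer and $P\ge0$. Put

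$$
\eta=j^{-2},\qquad B=j^4,\qquad N=j^{16},\qquad N'=N+j^{15},\qquad \Omega=\sigma^2(P+j^{-1/3}I).
$$

The routine uses $K_j=(N'+j^{15})(B+j^3)$ consecutive samples.

- **Blocks.** Split the samples into blocks of length $B+j^3$. On each block, with time indexed from zero, compute

$$
M_0=0,\qquad M_{l+1}=M_l(I-\eta\varphi_l\varphi_l^\top)+\eta\mathbf 1_{\{l<B\}}A,\qquad X=\frac1B\sum_{l=0}^{B+j^3-1}M_l\varphi_ly_{l+1}. \tag{6}
$$

- **Centering.** Let $\bar X$ be the mean of the first $j^{15}$ block statistics. Call the others $X_1,\dots,X_{N'}$, and put $x_r=j^{-6}\Omega^{-1/2}(X_r-\bar X)$.

- **Sampling.** Draw a Poisson variable with mean $N$, and let $\nu$ be its minimum with $N'$. Form

$$
g=\prod_{r=1}^{\nu}(1-x_r^\top\nabla)\,\phi, \tag{7}
$$

  which has integral one. Draw $\zeta$ from the density proportional to $\max\{g,0\}$, and return $\bar X+j^{-10}\Omega^{1/2}\zeta$.

---

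**Algorithm 1: Collusion-resistant parameter identification**

**Setup.** Let $j_1=\lfloor K^{1/21}\rfloor$, and let $j_2$ be the largest integer with $\kappa+K_{j_1}+K_{j_2}\le K$. Fix a finite $1/j_2$-net in $\Theta$. Discard the first $\kappa$ samples. If $K$ is too small for this setup, return a fixed point of $\Theta$.

1. Each sensor broadcasts $Z_i^0=\mathsf{Rel}_{j_1}(A_i^0,P_i^0)$.
2. The fusion center selects a net point $\tilde\theta$ nearest to $\sum_iZ_i^0$.
3. On the next $K_{j_2}$ samples, one of two modes is run.
   - *Public mode.* The center broadcasts a minimizer $(A_i,P_i)_i$ of (5) at $\tilde\theta$. Each sensor broadcasts $Z_i=\mathsf{Rel}_{j_2}(A_i,P_i)$. Put $Z=\sum_iZ_i$.
   - *Aggregated mode.* The center broadcasts a minimizer $((A_i)_i,P)$ of (4) at $\tilde\theta$. Sensor $i$ privately sends $P_i=A_iR(\tilde\theta,u_i)^+A_i^\top$ and $Z_i=\mathsf{Rel}_{j_2}(A_i,P_i)$ to the aggregator. The aggregator draws $\xi\sim\mathcal N\big(0,\sigma^2j_2^{-20}(P-\sum_iP_i)\big)$ and reveals $Z=\sum_iZ_i+\xi$.
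4. The center broadcasts the projection $\hat\theta_K$ of $Z$ onto $\Theta$.

---

### 3.2 Security analysis

The following lemma describes the local release.

**Lemma 2.** Let Assumptions 1–3 hold, and fix $C_0>0$. Suppose that Sensor $i$ runs $\mathsf{Rel}_j(A,P)$ on samples with times in $[\kappa,j^{21}]$, where

$$
\|A\|,\|P\|\le C_0,\qquad \operatorname{row}(A)\subseteq V(u_i),\qquad AR(\theta,u_i)^+A^\top\le P+j^{-2/5}I .
$$

Then, conditionally on the earlier data, the output is within TV distance $Ce^{-cj}$ of $\mathcal N(A\theta,j^{-20}\Omega)$.

**Proof.** See Appendix B. ∎

**Remark 3.** Lemma 2 is a tool, and it draws on three earlier ideas. Predictable weights with a small product remainder are used by Deshpande et al. (2018). Products of Poisson length give unbiased estimates of exponentials (Beskos et al., 2006). Sampling from the positive part of a signed kernel is used by Lou et al. (2024).

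**Theorem 1.** Under Assumptions 1–3 and (2), both modes of Algorithm 1 are unconditionally secure, with

$$
\mathrm{adv}_K\le C\exp(-cK^{1/21}).
$$

**Proof.** See Appendix C. ∎

Without (2), no choice of algorithm gives such a guarantee together with convergence.

**Theorem 2.** Let Assumptions 1–4 hold, and suppose that (2) fails. Let the noises be i.i.d. with an absolutely continuous density $f$ such that $\int|f'/f|^sf<\infty$ for some $s\ge2$. There are $c,m_0>0$, independent of $K$ and of the algorithm, with the following property.

If $\mathbb E\|\hat\theta_K-\theta\|^2\le m\le m_0$ for all $\theta\in\Theta$ and $u\in\mathcal U$, then for some $\theta$, some $i$ and some neighbors at $i$, a test has advantage at least

$$
c\,(Km)^{-s/(2s-2)}. \tag{8}
$$

From the view, the test uses only $\hat\theta_K$ and the data of one sensor $l\ne i$. It needs $O(K)$ arithmetic operations and evaluations of $f'/f$.

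**Proof.** See Appendix D. ∎

**Remark 4.** A colluding sensor can measure the influence of its own data on the estimate, and the influences of all sensors sum to approximately the identity. Security therefore forces every influence to be nearly the same for neighboring profiles, and hence throughout $\mathcal U$. A sensor has no influence in a direction that it does not excite. This leads to (3), and so to (2).

**Remark 5.** Exact knowledge of $\theta$ is not essential. An estimate with mean square error $m^\sharp$, for example from a later and longer run, lowers the advantage by at most $C(Km^\sharp)^{1/4}$; see Step 4 of Appendix D.

The limiting exponent $1/2$ in (8), as $s\to\infty$, cannot be improved when the pooled data admit an estimate with mean square error $O(1/K)$. An aggregator can add $\mathcal N(0,mI)$ noise to that estimate, with $m\ge1/K$. The view is then within TV distance $O((Km)^{-1/2})$ of one in which $\theta+\mathcal N(0,mI)$ is released.

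### 3.3 Convergence analysis

The programs (4) and (5) give the exact cost of security.

**Theorem 3.** Let Assumptions 1–4 and (2) hold, and let $\theta_0$ be an interior point of $\Theta$.

(i) Every secure algorithm satisfies $\mathcal L^-(\theta_0)\ge\sigma^2\mathcal B_{\rm agg}(\theta_0)$. The aggregated mode of Algorithm 1 satisfies $\mathcal L^+(\theta_0)=\sigma^2\mathcal B_{\rm agg}(\theta_0)$.

(ii) Every unconditionally secure public-channel algorithm satisfies $\mathcal L^-(\theta_0)\ge\sigma^2\mathcal B_{\rm pub}(\theta_0)$. The public mode of Algorithm 1 satisfies $\mathcal L^+(\theta_0)=\sigma^2\mathcal B_{\rm pub}(\theta_0)$.

(iii) Both modes satisfy $\mathcal R_K(\Theta)=O(1/K)$, and $\mathcal B_{\rm agg}\le\mathcal B_{\rm pub}\le n\mathcal B_{\rm agg}$.

**Proof.** See Appendix E. ∎

**Remark 6.** Suppose that $\mathcal U$ contains a least exciting profile $u^*$, so that $R_i^*:=R(\theta,u_i^*)\le R(\theta,u_i)$ for all $i$ and $u$. Put $R^*=\sum_iR_i^*$. The choice $A_i=(R^*)^{-1}R_i^*$ and the Gauss–Markov inequality give

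$$
\mathcal B_{\rm agg}=\mathcal B_{\rm pub}=\operatorname{tr}(R^*)^{-1}.
$$

Up to the factor $\sigma^2$, this is the worst-case asymptotic variance of unprotected, centralized least squares. For such classes, unconditional security has no first-order minimax cost.

Combining the three theorems gives the criterion.

**Corollary 1.** Under Assumptions 1–4, the following are equivalent.

(a) $V_1+\dots+V_n=\mathbb R^d$.

(b) Some algorithm is secure and mean square convergent.

(c) Some public-channel algorithm is unconditionally secure and satisfies $\mathcal R_K(\Theta)=O(1/K)$.

**Proof.** Theorems 1 and 3 show that (a) implies (c), and (c) clearly implies (b). Since $\sigma<L$, there is a piecewise polynomial density on $[-L,L]$ with mean zero, variance $\sigma^2$ and finite Fisher information. If (a) fails, apply Theorem 2 with this density, $s=2$ and $m=m_0$. Every convergent algorithm then admits a polynomial-time test with advantage at least $c/K$ for all large $K$. Hence (b) fails. ∎

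**Remark 7.** Corollary 1 does not contradict IND-CPA statements about ciphertexts, because the attack uses the broadcast estimate. When (2) fails, any algorithm with a uniform rate $O(K^{-p_1})$, $0<p_1<1$, admits advantage at least $cK^{-(1-p_1)}$. At the rate $O(1/K)$, the advantage is bounded away from zero.

## 4. Numerical example

The values in this section are computed in closed form. Let $p=q=1$, $\sigma=1$ and $\theta_0=0$, and let the inputs be constant. The class $\mathcal U$ consists of the profile in which all inputs equal $1$, and the $n$ profiles in which one input is lowered to $\alpha\in[0,1]$. The secret is which plant, if any, runs at reduced load.

A constant input $v$ gives $R(0,v)=\operatorname{diag}(1,v^2)$. For $\alpha>0$, convexity and symmetry show that $A_i=I/n$ is optimal in (4) and (5). Therefore

$$
\mathcal B_{\rm agg}=\frac1n+\frac{n-1+\alpha^{-2}}{n^2},\qquad \mathcal B_{\rm pub}=\frac{1+\alpha^{-2}}n .
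$$

The worst-case constant of unprotected least squares is $1/n+1/(n-1+\alpha^2)$. For $n=5$ the values are as follows.

| $\alpha$ | Unprotected | Trusted aggregator | Public channel |
|---|---|---|---|
| 1 | 0.400 | 0.400 | 0.400 |
| 0.5 | 0.435 | 0.520 | 1.000 |
| 0.1 | 0.449 | 4.360 | 20.200 |
| 0 | 0.450 | impossible | impossible |

As $\alpha\to0$, the ratio $\mathcal B_{\rm pub}/\mathcal B_{\rm agg}$ tends to $n$, so the factor in Theorem 3(iii) is sharp. At $\alpha=0$, at least four of the five sensors can identify $\theta$ alone in every profile. Nevertheless, $V_i=\mathbb R\oplus\{0\}$ for every $i$, and no convergent algorithm is secure.

The obstruction also occurs for product classes in which no input vanishes. Take $n=2$, $q=4$ and four distinct frequencies in $(0,\pi)$. Sensor 1 applies a sinusoid at one of the first two frequencies, and Sensor 2 at one of the other two. By the Vandermonde determinant, every profile is cooperatively exciting, while $V_1=V_2=\mathbb R^p\oplus\{0\}$. Hence no convergent algorithm hides both test frequencies.

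## 5. Conclusion

For stable multi-participant ARX systems with bounded noise of known variance and a connected class of quasi-stationary inputs, security against collusion and mean square convergence are compatible exactly when the guaranteed subspaces span the parameter space. The optimal local risk has been determined with and without a trusted aggregator, and the two values differ by a factor of at most $n$.

The attainability results are asymptotic, and the block lengths in Algorithm 1 are far too large for practical use. Practical block lengths, a finite-precision implementation of the aggregator, feedback inputs and participants who deviate from the protocol are not treated here.

## Appendix A. Proof of Lemma 1

Drop the index $i$, let $v$ be the input, and put $w_k=0$ for $k\le0$. Then

$$
\varphi_l=\sum_{s\ge0}g_s(\theta)v_{l-s}+\sum_{s\ge0}h_s(\theta)w_{l-s}.
$$

By stability and compactness, the vectors $g_s,h_s$ and their derivatives in $\theta$ are $O(\rho^s)$ uniformly, for some $\rho<1$. Together with Assumption 3, this gives (i). Define

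$$
R(\theta,v)=\sum_{r,s\ge0}\gamma_v(|r-s|)g_rg_s^\top+\sigma^2\sum_{s\ge0}h_sh_s^\top .
$$

Given $\mathcal F_k$, the noise part of $\varphi_l$ has mean $O(\rho^{l-k})$ and second moment $\sigma^2\sum_sh_sh_s^\top+O(\rho^{l-k})$. By Assumption 3,

$$
\sum_{l=k}^{k+t-1}v_{l-r}v_{l-s}=t\gamma_v(|r-s|)+O\big((1+r+s)\sqrt{t\ln(k+t+1)}\big).
$$

Summing over $r,s$ proves (iii). Letting $t\to\infty$ gives $0\le R\le G^2I$, and shows that the first sum in $R$ is positive semidefinite.

Let $x=(\alpha,\beta)\in\mathbb R^p\oplus\mathbb R^q$. The matrix $[h_0,\dots,h_{p-1}]$ has a bounded unit triangular upper block and a zero lower block. Hence $x^\top Rx\ge c\|\alpha\|^2$. The lower right block of $R$ is $U(v)$, so

$$
\beta^\top U(v)\beta\le2x^\top Rx+C\|\alpha\|^2\le Cx^\top Rx,
$$

and $R$ vanishes on $\{0\}\oplus\ker U(v)$. This proves the range and eigenvalue claims. Finally, $R$ is uniformly Lipschitz in $\theta$ and its range does not depend on $\theta$, which gives the last claim of (ii). ∎

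## Appendix B. Proof of Lemma 2

We may assume that $j$ is large. Write $R=R(\theta,u_i)$ and $V=V(u_i)$, and drop the index $i$. By Lemma 1, every window of length $j$ used by the routine satisfies

$$
\mathbb E\Big(\sum_{s=l}^{l+j-1}\varphi_s\varphi_s^\top\,\Big|\,\mathcal F_l\Big)\ge j(1-Cj^{-2/5})R. \tag{B.1}
$$

There are five steps. In the first two, expectations are conditional on the data preceding the block.

**Step 1.** We show that each block statistic satisfies

$$
\|X\|\le Cj,\qquad \|\mathbb EX-A\theta\|\le Ce^{-cj}. \tag{B.2}
$$

Put $B'=B+j^3$. Telescoping (6) gives

$$
X-A\theta=\frac1B\sum_{l<B'}M_l\varphi_lw_{l+1}-\frac{M_{B'}\theta}{\eta B}. \tag{B.3}
$$

Fix a unit vector $z$, and put $v=A^\top z$ and $m_l=M_l^\top z$. These vectors lie in $V$, and $\|m_l\|\le C\eta B$. Let

$$
W=\sum_{l<B'}(\varphi_l^\top m_l)^2,\qquad H=\sum_{l<B'}\|m_{l+1}-m_l\|^2\le C\eta^2(B+W).
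$$

Expanding the squares gives $0\le\|m_{B'}\|^2=2\eta\big(\sum_{l<B}v^\top m_l-W\big)+H$. Therefore

$$
(1-C\eta)W\le\sum_{l<B}v^\top m_l+C\eta B. \tag{B.4}
$$

It follows that $W\le C\eta B^2$. By the Cauchy–Schwarz inequality, $|z^\top X|\le C\sqrt{W/B}\le Cj$.

For $B\le l\le s<l+j$, we have

$$
\|m_{s+1}\|^2\le\|m_s\|^2-\eta(\varphi_s^\top m_s)^2,\qquad \|m_s-m_l\|\le C\|m_l\|/j .
$$

Thus $(\varphi_s^\top m_s)^2\ge\frac12(\varphi_s^\top m_l)^2-C\|m_l\|^2/j^2$. By (B.1),

$$
\mathbb E(\|m_{l+j}\|^2\mid\mathcal F_l)\le(1-c/j)\|m_l\|^2 .
$$

Iterating over $j^2$ windows gives $\mathbb E\|m_{B'}\|^2\le C(\eta B)^2e^{-cj}$. The sum in (B.3) has mean zero, so (B.2) follows.

**Step 2.** We show that

$$
B\,\mathbb E(X-A\theta)(X-A\theta)^\top\le\sigma^2AR^+A^\top+Cj^{-2/5}I. \tag{B.5}
$$

By the Cauchy–Schwarz inequality, $\sum_{l<B}\sum_{s=l}^{l+j-1}\|m_s-m_l\|^2\le j^3H$. Using (B.1) and $(x+y)^2\le(1+1/j)x^2+(1+j)y^2$, we obtain

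$$
j(1-Cj^{-2/5})\,\mathbb E\sum_{l<B}m_l^\top Rm_l\le\mathbb E\sum_{l<B}\sum_{s=l}^{l+j-1}(\varphi_s^\top m_l)^2\le(j+1)\mathbb EW+Cj^4\,\mathbb EH .
$$

Since $j^4H\le C(B+W)$, this yields

$$
\mathbb E\sum_{l<B}m_l^\top Rm_l\le(1+Cj^{-2/5})\mathbb EW+CB/j .
$$

Because $v\in V$, we have $2v^\top m_l\le v^\top R^+v+m_l^\top Rm_l$. Substitution in (B.4) gives $\mathbb EW\le B(v^\top R^+v+Cj^{-2/5})$.

In direction $z$, the martingale term of (B.3) has variance $\sigma^2\mathbb EW/B^2$. The other term is exponentially small in mean square. This proves (B.5).

**Step 3.** Consider any finite family of vectors with

$$
\|x_r\|\le j^{-9/2},\qquad D:=I-\sum_rx_rx_r^\top\ge j^{-1/2}I. \tag{B.6}
$$

We show that the negative part of the function $g$ in (7) has integral at most $e^{-j/8}$.

Put $x_+=\sum_rx_r$, $E(t)=(1+t)e^{-t+t^2/2}$, and $\Lambda(\omega)=\prod_rE(x_r^\top\omega)$ for $\omega\in\mathbb C^d$. Integration by parts gives

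$$
\int g(z)e^{\omega^\top z}dz=e^{\omega^\top\omega/2}\prod_r(1+x_r^\top\omega)=e^{x_+^\top\omega+\omega^\top D\omega/2}\Lambda(\omega).
$$

By Fourier inversion, for every real $h$ and with $\omega=h+\mathrm i\xi$,

$$
g(z)=(2\pi)^{-d}\int e^{-\omega^\top(z-x_+)+\omega^\top D\omega/2}\Lambda(\omega)\,d\xi. \tag{B.7}
$$

The inequality $|1+t|^2\le\exp(2\operatorname{Re}t+|t|^2)$ gives $|E(t)|\le e^{(\operatorname{Re}t)^2}$. Hence $|\Lambda(\omega)|\le e^{h^\top(I-D)h}$. Taking $h=(z-x_+)/2$ in (B.7), we get

$$
|g(z)|\le Cj^{d/4}e^{-\|z-x_+\|^2/4}.
$$

So the integral of $|g|$ outside the ball $\|z-x_+\|\le\sqrt j$ is at most $e^{-j/8}$.

Inside this ball take $h=D^{-1}(z-x_+)$, so that $\|h\|\le j$. Then (B.7) expresses $g(z)$ as a positive multiple of $\mathbb E\Lambda(h+\mathrm i\Xi)$, where $\Xi\sim\mathcal N(0,D^{-1})$.

For $|t|\le1$, we have $|E(t)-1|\le|t|^3$ (Rudin, 1987, Lemma 15.8). On the event $\|\Xi\|\le j^{4/3}$,

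$$
\sum_r|x_r^\top\omega|^3\le j^{-9/2}\|\omega\|^3\le8j^{-1/2},
$$

so $|\Lambda-1|\le e^{8/\sqrt j}-1$. The complementary event has probability at most $C\exp(-j^{13/6}/4)$, and $|\Lambda|\le e^{j^2}$ everywhere. Thus $\mathbb E\Lambda(h+\mathrm i\Xi)=1+o(1)$ uniformly, and $g>0$ on the ball.

**Step 4.** We replace the block statistics by exactly unbiased ones.

Let $e_r$ be the conditional bias of $X_r$, and let $\varepsilon=Ce^{-cj}$ be its bound in (B.2). For independent Bernoulli variables $\chi_r$ with mean $\varepsilon$, put

$$
X_r^*=X_r-\chi_re_r/\varepsilon\quad(r\le N'),\qquad X_r^*=A\theta\quad(r>N').
$$

Each $X_r^*$ has conditional mean $A\theta$ and satisfies (B.2) and (B.5) with larger constants. Using $X_r^*$ in place of $X_r$, and removing the cap on $\nu$, changes the output law by at most $Ce^{-cj}$ in TV. From now on, $x_r$ is formed from $X_r^*$.

By (B.2) and Azuma's inequality, $\|\bar X-A\theta\|\le j^{-3}$ except with probability $Ce^{-cj}$. Condition on the first $j^{15}$ blocks and on this event. Put $\mu=j^{10}\Omega^{-1/2}(A\theta-\bar X)$. Then

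$$
\|x_r\|\le Cj^{-29/6}\le j^{-9/2},\qquad \mathbb E(x_r\mid\text{past})=\mu/N .
$$

By (B.5) and the hypothesis on $P$,

$$
N\,\mathbb E(x_rx_r^\top\mid\text{past})\le\Omega^{-1/2}(\sigma^2P+Cj^{-2/5}I)\Omega^{-1/2}\le(1-cj^{-1/3})I .
$$

The entries of $x_rx_r^\top$ are bounded by $j^{-9}$, and $N'j^{-18}\le2j^{-2}$. Azuma's inequality, applied entrywise with deviation $j^{-1/2}$, now shows that

$$
\sum_{r\le N'}x_rx_r^\top\le(1-2j^{-1/2})I \tag{B.8}
$$

except with probability $Ce^{-cj}$.

**Step 5.** We identify the law of $\zeta$.

Write $\nu=\nu_1$, where $(\nu_t)$ is an independent Poisson process of rate $N$. Let $g_t$ be (7) with $\nu_t$ factors. For each real $\xi$, the process

$$
Y_t=e^{-\mathrm it\xi^\top\mu}\prod_{r\le\nu_t}(1+\mathrm i\xi^\top x_r),\qquad 0\le t\le1,
$$

is a martingale. Indeed, the factors added in a time interval of length $s$ have conditional expectation $\mathbb E(1+\mathrm i\xi^\top\mu/N)^{\nu_s}=e^{\mathrm is\xi^\top\mu}$. The process is dominated by the integrable variable $(1+\|\xi\|)^{\nu_1}$.

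Let $\tau$ be the first time at which $\sum_{r\le\nu_t}x_rx_r^\top\le(1-2j^{-1/2})I$ fails, and put $\tau'=\min\{\tau,1\}$. By (B.8) and the Poisson tail bound, $\mathbb P(\tau\le1)\le Ce^{-cj}$. Condition (B.6) holds at time $\tau'$, so Step 3 gives $\|g_{\tau'}\|_1\le2$.

The Fourier transform of $g_t(\cdot-(1-t)\mu)$ is $e^{\mathrm i\xi^\top\mu-\|\xi\|^2/2}Y_t$. Optional stopping therefore gives

$$
\mathbb E\,g_{\tau'}\big(\cdot-(1-\tau')\mu\big)=\phi(\cdot-\mu).
$$

Consequently, $\|\mathbb E(g_1\mathbf 1_{\{\tau>1\}})-\phi(\cdot-\mu)\|_1\le2\,\mathbb P(\tau\le1)$. On $\{\tau>1\}$, the normalized positive part of $g_1$ is within $2e^{-j/8}$ of $g_1$ in $L^1$. Hence $\zeta$ is within $Ce^{-cj}$ of $\mathcal N(\mu,I)$ in TV.

The map $\zeta\mapsto\bar X+j^{-10}\Omega^{1/2}\zeta$ sends this Gaussian law to $\mathcal N(A\theta,j^{-20}\Omega)$, whatever the value of $\bar X$. ∎

## Appendix C. Proof of Theorem 1

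We may assume that $K$ is large. Then $j_2^{20}/K\to1$, and both rounds meet the time restriction in Lemma 2.

**Step 1.** We show that the preliminary estimate is accurate.

Lemma 2 applies to every $Z_l^0$. Since $\sum_lA_l^0=I$, the sum $\sum_lZ_l^0$ is within $Ce^{-cj_1}$ in TV of a Gaussian vector with mean $\theta$ and covariance $O(j_1^{-20})$. Hence the event

$$
\mathcal E=\{\|\tilde\theta-\theta\|\le3/j_2\}
$$

has probability at least $1-Ce^{-cj_1}$. On $\mathcal E$, Lemma 1(ii) gives, in both modes,

$$
A_lR(\theta,u_l)^+A_l^\top\le A_lR(\tilde\theta,u_l)^+A_l^\top+Cj_2^{-1}I\le P_l+j_2^{-2/5}I .
$$

So Lemma 2 also applies in the second round.

**Step 2.** We simulate the view.

Fix the honest sensor $i$. Condition on the data and coins of the coalition, which are independent of those of Sensor $i$. Replace first $Z_i$, and then $Z_i^0$, by the Gaussian vectors in Lemma 2. By Step 1, this changes the law of the view by at most $Ce^{-cj_1}$.

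In the public mode, the two Gaussian laws depend only on $\theta$ and public quantities. In the aggregated mode, the second round enters the view only through $Z_i+\xi$. After the replacement, its conditional law is

$$
\mathcal N\Big(A_i\theta,\ \sigma^2j_2^{-20}\Big(P-\sum_{l\ne i}P_l+j_2^{-1/3}I\Big)\Big).
$$

In either mode, the modified view depends neither on $u_i$ nor on the noise law of Sensor $i$. The triangle inequality gives $\mathrm{adv}_K\le Ce^{-cj_1}$. ∎

## Appendix D. Proof of Theorem 2

Draw $\theta$ from a fixed smooth density $\pi$ with compact support in the interior of $\Theta$. The symbols $\mathbb E_u$ and $\mathbb P_u$ include this draw. Put $\Delta=\hat\theta_K-\theta$. The score of Sensor $l$ is the martingale sum

$$
S_l=-\sum_{k<K}\varphi_{l,k}\,(f'/f)\big(y_{l,k+1}-\varphi_{l,k}^\top\theta\big).
$$

Burkholder's inequality gives $\mathbb E_u\|S_l\|^s\le CK^{s/2}$. Steps 1–3 prove the theorem, and Steps 4–5 justify Remarks 5 and 2.

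**Step 1.** We derive an identity for the influences of the sensors.

Fix a unit vector $v$ and a number $\lambda\ge1$. Let $\rho=\lambda\sqrt m$, let $\psi$ be clipping to $[-\rho,\rho]$, and put

$$
\beta_l(u)=\mathbb E_u\big[\psi(v^\top\Delta)S_l\big].
$$

The algorithm's conditional law given the data does not depend on $\theta$. Integration by parts in $\theta$, as in the van Trees inequality (Gill and Levit, 1995), gives

$$
\sum_l\beta_l(u)=v\,\mathbb P_u(|v^\top\Delta|<\rho)-\mathbb E_u\big[\psi(v^\top\Delta)\nabla\ln\pi(\theta)\big].
$$

By Chebyshev's inequality,

$$
\Big\|\sum_l\beta_l(u)-v\Big\|\le\varepsilon:=\lambda^{-2}+C\rho. \tag{D.1}
$$

**Step 2.** We find an observable influence that changes between neighbors.

Since (2) fails, we can choose $v$ orthogonal to every $V_l$. Note that $V_l^\perp=\sum_{u\in\mathcal U}V(u_l)^\perp$. By finite dimensionality and Assumption 4, there are a finite connected subclass $\mathcal U_0$ and vectors $v_{l,u}\perp V(u_l)$ such that

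$$
v=\sum_{u\in\mathcal U_0}v_{l,u},\qquad l=1,\dots,n .
$$

Under profile $u$, only the first $\kappa$ terms of $v_{l,u}^\top S_l$ can be nonzero. Hence $|v_{l,u}^\top\beta_l(u)|\le C\rho$.

Let $\Gamma$ be the maximum of $\|\beta_l(u)-\beta_l(u')\|$ over all $i$, all neighbors $u,u'\in\mathcal U_0$ at $i$, and all $l\ne i$. For such neighbors, (D.1) also gives

$$
\|\beta_i(u)-\beta_i(u')\|\le(n-1)\Gamma+2\varepsilon .
$$

Fix $u^0\in\mathcal U_0$. Following chains of neighbors, we get $\|\beta_l(u)-\beta_l(u^0)\|\le C(\Gamma+\varepsilon)$ for all $l$ and $u\in\mathcal U_0$. Therefore

$$
1-\varepsilon\le\sum_lv^\top\beta_l(u^0)=\sum_l\sum_{u\in\mathcal U_0}v_{l,u}^\top\beta_l(u^0)\le C(\Gamma+\varepsilon).
$$

Choose $\lambda$ large, and then $m_0$ small. It follows that $\Gamma\ge c$.

**Step 3.** We construct the test.

By Step 2, there are neighbors $u,u'$ at some $i$, an index $l\ne i$, and a coordinate $T$ of $\psi(v^\top\Delta)S_l$ with $|\mathbb E_uT-\mathbb E_{u'}T|\ge c$. Under both profiles, $\mathbb E|T|^s\le C(Km)^{s/2}$. Put

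$$
\epsilon=\sup_x|\mathbb P_u(T>x)-\mathbb P_{u'}(T>x)|.
$$

Clipping $T$ at level $M$ and integrating the tail probabilities gives

$$
c\le2M\epsilon+C(Km)^{s/2}M^{1-s}.
$$

Take $M$ to be a sufficiently large constant times $(Km)^{s/(2s-2)}$. Then $\epsilon\ge c(Km)^{-s/(2s-2)}$. So a test $\mathbf 1_{\{T>x\}}$ achieves (8) on average over $\pi$, and therefore at some $\theta$. This proves the theorem.

**Step 4.** Suppose that the test has only an estimate $\theta^\sharp$ with mean square error at most $m^\sharp$. Let it use $\theta^\sharp+h\Xi$ in place of $\theta$, where $\Xi$ is an independent standard Gaussian vector.

Jointly with the data and $\hat\theta_K$, replacing $\theta^\sharp+h\Xi$ by $\theta+h\Xi$ costs at most $\sqrt{m^\sharp}/h$ in TV. Replacing the latter by $\theta$ costs at most $Ch\sqrt K$, because the gradient in $\theta$ of the joint density has $L^1$ norm $O(\sqrt K)$. With $h=(m^\sharp/K)^{1/4}$, the total loss is at most $C(Km^\sharp)^{1/4}$.

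**Step 5.** Inequality (D.1) holds whether or not (2) does. For $\varepsilon\le1/2$, it gives $\|\beta_l(u)\|\ge1/(2n)$ for some $l$. If $S_l$ is instead computed from an independent run of Sensor $l$ with the same input, the corresponding expectation is zero. The argument of Step 3 then distinguishes the true record from the independent one with advantage (8). ∎

## Appendix E. Proof of Theorem 3

**Step 1.** We prove the upper bounds and (iii).

Condition on the first round and on the event $\mathcal E$ of Appendix C. Apply Lemma 2 to all sensors. Then $Z$ is within $Ce^{-cj_2}$ in TV of

$$
\mathcal N\big(\theta,\ \sigma^2j_2^{-20}(P+nj_2^{-1/3}I)\big),
$$

where $P=\sum_iP_i$ in the public mode. Here $\operatorname{tr}P=\mathcal B(\tilde\theta)$, with $\mathcal B$ the value of the program used.

Projection onto $\Theta$ does not increase the error and makes it bounded. Since $\mathcal B$ is uniformly continuous,

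$$
K\,\mathbb E\|\hat\theta_K-\theta\|^2\le\sigma^2\mathcal B(\theta)+o(1)
$$

uniformly over parameters, profiles and noise laws.

A feasible point of (5) gives one of (4) by setting $P=\sum_iP_i$. A feasible point of (4) gives one of (5) by setting $P_i=P$. This proves (iii).

**Step 2.** We construct a least favorable noise model.

Fix $\ell\in(\sigma,L)$ and a small $\delta>0$. For $\theta\in\Theta_\delta$, put $x=\varphi_{i,k}^\top(\theta-\theta_0)$. Given the past, let $y_{i,k+1}-\varphi_{i,k}^\top\theta_0$ take the values $\pm\ell$ and $0$ with probabilities

$$
\frac{\sigma^2+x^2}{2\ell^2}\pm\frac{x}{2\ell}\qquad\text{and}\qquad1-\frac{\sigma^2+x^2}{\ell^2}.
$$

The regressors are bounded because $\theta_0$ is stable, so $|x|\le C\delta$. These probabilities are therefore bounded away from zero. They give mean $x$ and variance $\sigma^2$, and $|w_{i,k+1}|\le\ell+C\delta\le L$. Thus Assumption 2 holds.

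The data of each sensor lie in a finite set that does not depend on $\theta$. The conditional Fisher information for $x$ is $\sigma^{-2}+O(\delta)$.

Draw $\theta$ from a smooth density $\pi$ that is supported in $\Theta_{\delta/2}$ and has finite Fisher information. The scores $S_i$ of this model are mutually uncorrelated and satisfy $\|S_i\|\le CK$. By Lemma 1,

$$
K^{-1}\mathbb E_uS_iS_i^\top\le F_i(u)+o(1)I,\qquad F_i(u):=(1+C_1\delta)\sigma^{-2}R(\theta_0,u_i), \tag{E.1}
$$

where $C_1$ does not depend on $\delta$ or $u$.

**Step 3.** We prove the lower bound in (i).

By projecting, we may assume that $\hat\theta_K\in\Theta$. Pass to a subsequence along which $K\mathcal R_K(\Theta_\delta)$ tends to its lower limit $\mathcal L$, which we may assume finite. With $\Delta=\hat\theta_K-\theta$, put

$$
A_i^K(u)=\mathbb E_u\Delta S_i^\top,\qquad P^K(u)=K\,\mathbb E_u\Delta\Delta^\top .
$$

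These matrices are bounded along the subsequence. Integration by parts gives

$$
\sum_iA_i^K(u)=I-\mathbb E_u\Delta(\nabla\ln\pi)^\top=I+o(1). \tag{E.2}
$$

Let $u,u'$ be neighbors at $i$. Each entry $T$ of $K\Delta\Delta^\top$, or of $\Delta S_l^\top$ with $l\ne i$, is bounded by $CK$. It is computable in polynomial time from $\theta$ and the view. Apply security to the test that accepts with probability $1/2+T/(2CK)$. This shows that

$$
P^K(u)-P^K(u')\to0,\qquad A_l^K(u)-A_l^K(u')\to0\quad(l\ne i).
$$

By (E.2), the second limit also holds for $l=i$.

Pass to a further subsequence along which these matrices converge at one profile. By Assumption 4, they have the same limits $P$ and $A_i$ at every profile. Moreover, $\sum_iA_i=I$ and $\operatorname{tr}P\le\mathcal L$.

The second moment matrix of $(\sqrt K\Delta,S_1/\sqrt K,\dots,S_n/\sqrt K)$ is positive semidefinite. Using (E.1) and taking limits, we obtain for every $u$

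$$
\begin{pmatrix}
P&A_1&\cdots&A_n\\
A_1^\top&F_1(u)&&0\\
\vdots&&\ddots&\\
A_n^\top&0&&F_n(u)
\end{pmatrix}\ge0. \tag{E.3}
$$

The generalized Schur complement gives $\operatorname{row}(A_i)\subseteq V(u_i)$ and $P\ge\sum_iA_iF_i(u)^+A_i^\top$. Since this holds for every $u$, the matrices $A_i$ and $(1+C_1\delta)\sigma^{-2}P$ are feasible in (4) at $\theta_0$. Hence

$$
\mathcal L\ge\sigma^2\mathcal B_{\rm agg}(\theta_0)/(1+C_1\delta).
$$

Letting $\delta\downarrow0$ proves the lower bound in (i).

**Step 4.** For a public-channel algorithm, we decompose the information in the transcript $\mathsf t$ by sensor. A similar decomposition is used under communication constraints by Barnes et al. (2020).

Fix two neighboring profiles. Only finitely many data values occur, so each message law is dominated by its average over the sender's possible data. Multiply the resulting message densities and sum over each sensor's outputs. With respect to one measure, which does not depend on $\theta$, the transcript densities under both profiles then have the form

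$$
p_u(\mathsf t\mid\theta)=\prod_lQ_l(\mathsf t\mid\theta,u_l).
$$

The same factorization shows that the sensors' data are independent given $(\mathsf t,\theta)$, and that

$$
\bar S_l:=\mathbb E_u(S_l\mid\mathsf t,\theta)=\nabla\ln Q_l(\mathsf t\mid\theta,u_l).
$$

Set $\bar S_l=0$ where $Q_l=0$. Then $\|\bar S_l\|\le CK$. For $l\ne l'$, conditional independence gives $\mathbb E_u\bar S_l\bar S_{l'}^\top=\mathbb E_uS_lS_{l'}^\top=0$. By Jensen's inequality and (E.1),

$$
\Sigma_l^K(u):=K^{-1}\mathbb E_u\bar S_l\bar S_l^\top\le F_l(u)+o(1)I. \tag{E.4}
$$

**Step 5.** We prove the lower bound in (ii).

Let $u,u'$ be neighbors at $i$, and let $\epsilon_K\ge\mathrm{adv}_K$ be positive and negligible. On $\Theta_\delta$ we have $\|p_u-p_{u'}\|_1\le2\epsilon_K$. The second derivatives of both densities in $\theta$ have $L^1$ norm at most $CK^2$. A difference quotient with step $\sqrt{\epsilon_K}/K$ therefore gives

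$$
\|\nabla p_u-\nabla p_{u'}\|_1\le CK\sqrt{\epsilon_K}\qquad\text{on }\Theta_{\delta/2}.
$$

For $l\ne i$, the function $\bar S_l$ is the same under both profiles. Write $\bar S_i'$ for the function of Sensor $i$ under $u'$. Since $\nabla p_u=p_u\sum_l\bar S_l$,

$$
p_u(\bar S_i-\bar S_i')=\nabla p_u-\nabla p_{u'}-(p_u-p_{u'})\Big(\bar S_i'+\sum_{l\ne i}\bar S_l\Big).
$$

Thus $\mathbb E_u\|\bar S_i-\bar S_i'\|\le CK\sqrt{\epsilon_K}$. It follows that, for every $l$,

$$
\|\Sigma_l^K(u)-\Sigma_l^K(u')\|\le CK\sqrt{\epsilon_K}\to0 .
$$

Along a further subsequence, the matrices $\Sigma_l^K(u)$ therefore have limits $\Sigma_l$ common to all profiles. By (E.4), $\Sigma_l\le F_l(u)$ for every $u$.

The error $\Delta$ is a function of $(\mathsf t,\theta)$, so $A_l^K(u)=\mathbb E_u\Delta\bar S_l^\top$. Hence (E.3) also holds with $\Sigma_l$ in place of $F_l(u)$. Put $P_l=A_l\Sigma_l^+A_l^\top$. The Schur complement gives $\operatorname{row}(A_l)\subseteq\operatorname{range}\Sigma_l$ and $P\ge\sum_lP_l$. Since $\Sigma_l\le F_l(u)$, we also have $P_l\ge A_lF_l(u)^+A_l^\top$ for every $u$.

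So the matrices $A_l$ and $(1+C_1\delta)\sigma^{-2}P_l$ are feasible in (5) at $\theta_0$, and

$$
\mathcal L\ge\sigma^2\mathcal B_{\rm pub}(\theta_0)/(1+C_1\delta).
$$

Letting $\delta\downarrow0$ proves the lower bound in (ii). By Theorem 1, each lower bound applies to the corresponding mode of Algorithm 1. Together with Step 1, this gives the stated equalities. ∎

## References

Adamek, J., Binfet, P., Schlüter, N., & Schulze Darup, M. (2024). Encrypted system identification as-a-service via reliable encrypted matrix inversion. *IEEE Conference on Decision and Control*.

Barnes, L. P., Han, Y., & Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., & Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 68.

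Cai, T. T., Wang, Y., & Zhang, L. (2023). Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152.

Chen, J., Zhang, J.-F., & Wang, J. (2025). CKKS cryptosystem-based secure parameter identification for multi-participant ARX systems. arXiv:2511.14267.

Deshpande, Y., Mackey, L., Syrgkanis, V., & Taddy, M. (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

Dwork, C., Smith, A., Steinke, T., Ullman, J., & Vadhan, S. (2015). Robust traceability from trace amounts. *IEEE Symposium on Foundations of Computer Science*.

Feigenbaum, J., Ishai, Y., Malkin, T., Nissim, K., Strauss, M. J., & Wright, R. N. (2006). Secure multiparty computation of approximations. *ACM Transactions on Algorithms*, 2.

Gill, R. D., & Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1.

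Goldreich, O., Micali, S., & Wigderson, A. (1987). How to play any mental game. *ACM Symposium on Theory of Computing*.

Ke, J., Wang, J., & Zhang, J.-F. (2025). Privacy-preserving Cramér–Rao lower bound. arXiv:2511.05327.

Li, B., & Micciancio, D. (2021). On the security of homomorphic encryption on approximate numbers. *EUROCRYPT*.

Ljung, L. (1999). *System Identification: Theory for the User* (2nd ed.). Prentice Hall.

Lou, M., Bresler, G., & Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

Rudin, W. (1987). *Real and Complex Analysis* (3rd ed.). McGraw-Hill.

Tan, J., Wang, J., & Zhang, J.-F. (2023). Cooperative secure parameter identification of multi-participant ARX systems: A threshold Paillier cryptosystem-based least-squares identification algorithm. *Scientia Sinica Informationis*, 53.

Tan, J., Wang, J., & Zhang, J.-F. (2025). Differentially private recursive least squares estimation for ARX systems with multi-participants. arXiv:2502.20700.
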